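# A Sharp Fill-in Threshold for Tensor Completion with Overlapped Nuclear Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlapped nuclear norms and their nonconvex variants penalize several unfoldings of a tensor at once. We ask which unobserved entries they can fill in at all. For an order-$M$ tensor of side $n$ with $D\ge2$ regularized modes, the answer changes discontinuously at $\sqrt{(D-1)^{D-1}/D^D}\;n^{M/2}$ random observations. Below this size, all proximal average iterates lie on one set at most four times as large as the sample, whatever the penalty, loss, stepsize or momentum. Above it, if $D>M/2$, the iteration with a suitable concave penalty recovers every sign of a rank-one sign tensor. The proof also gives a nearly linear-time algorithm for noisy tensors of bounded multilinear rank. On third-order sign tensors it is consistent with 38.5% of the samples at which the non-backtracking unfolding method starts to give a correlated estimate.

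## 1 Introduction

Tensor completion estimates a multiway array from a few of its entries. A standard regularizer is the overlapped nuclear norm, which adds up the nuclear norms of the unfoldings (Tomioka et al., 2010). Yao et al. (2022) replace these norms by concave penalties on $D$ of the $M$ modes. Their solver, NORT, starts from zero, adds a sparse gradient, and combines the proximal steps of the unfoldings.

Each iterate of NORT is stored in a "sparse plus low-rank" form, and the low-rank part carries the predictions. Yao et al. observe that it does not complete wholly missing slices without side information. This suggests a basic question. *When no slice is missing, which entries can receive a nonzero prediction, and how much does each additional regularized mode help?*

The answer is governed by the constant
$$c_D=\frac{(D-1)^{D-1}}{D^D}.$$
Suppose that about $\sqrt c\,n^{M/2}$ random entries are observed.

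1. The iterates lie on a combinatorial closure of the sample, which does not depend on the penalty (Proposition 2).
2. For $c<c_D$, the closure is larger than the sample by an explicit factor below $4$. For $c>c_D$ and $D>M/2$, it is the whole tensor (Theorem 4).
3. The proximal average iteration attains this threshold for sign recovery (Theorem 6).
4. If the nonzero singular values of the unfoldings are at least $\theta n^{M/2}$, then $c\theta^4>c_D$ suffices for consistent noisy completion in nearly linear time (Theorem 8). On sign tensors, the single-unfolding method of Stephan and Zhu (2024) asks for $c\theta^4>1$.

### Notation

We fix $M\ge3$, $2\le D\le M$ and $c>0$, and let $n\to\infty$. Put $N=n^M$ and $m=\sqrt{cN}$. A *position* is a tuple $x\in[n]^M$, and $\mathcal X(x)$ is the corresponding entry of $\mathcal X$. The mode-$i$ unfolding is $\mathcal X_{\langle i\rangle}\in\mathbb R^{n\times n^{M-1}}$, and $[\cdot]^{\langle i\rangle}$ folds it back. The operator $P_S$ zeroes the entries outside $S$. The spectral, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_1$.

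We draw a Poisson$(m)$ number of independent uniform positions. The set $\Omega$ of drawn positions then contains each position independently with probability $p=1-e^{-m/N}$. Note that $Np\le m$ and $Np/m\to1$. We write "whp" for "with probability tending to one".

## 2 Related Works

### 2.1 Overlapped Regularization

Yao et al. (2022) consider
$$\min_{\mathcal X}\ \sum_{x\in\Omega}\ell(\mathcal X(x),\mathcal O(x))+\sum_{i=1}^D\lambda_i\,\phi(\mathcal X_{\langle i\rangle}),\qquad \phi(A)=\sum_j\kappa(\sigma_j(A)).\tag{1}$$
We call $\kappa$ *admissible* if it meets their assumption: it is concave and nondecreasing, with $\kappa(0)=0$ and $0<\kappa'(0^+)<\infty$. Starting from zero, NORT iterates
$$\mathcal Z_t=\mathcal V_t-\tfrac1\tau\xi(\mathcal V_t),\qquad \mathcal X_{t+1}=\frac1D\sum_{i=1}^D\big[\operatorname{prox}_{D\lambda_i\phi/\tau}\big((\mathcal Z_t)_{\langle i\rangle}\big)\big]^{\langle i\rangle}.\tag{2}$$
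Here $\xi$ is the gradient of the loss, and $\mathcal V_t$ is a linear combination of $\mathcal X_t$ and $\mathcal X_{t-1}$. Without momentum, $\mathcal V_t=\mathcal X_t$. We use the usual proximal average weights; our negative results hold for any weights.

For the convex norm, Mu et al. (2014) show that exact recovery needs order $n^{M-1}$ Gaussian measurements. Bounds of that kind leave open whether an inexact estimate is useful after rounding or ranking. A bound on the support addresses this.

### 2.2 Completion from About $n^{M/2}$ Entries

Spectral methods succeed with $n^{M/2}\operatorname{polylog}n$ entries (Montanari and Sun, 2018; Xia and Yuan, 2019). The closest work is that of Stephan and Zhu (2024), who remove the logarithms by using non-backtracking walks on one unfolding. For a $\pm1$ tensor, they detect a singular value $\theta\sqrt N$ above the Kesten–Stigum threshold $c\theta^4=1$. Their estimates become consistent as $c\to\infty$.

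For noisy XOR, which is the rank-one sign case, Kikuchi matrices and hypergraph counts trade longer running time for fewer samples (Wein et al., 2019; Mao, 2026; Schmidhuber and Hastings, 2026; Babakhani et al., 2026). Our estimator also counts hypergraphs. The family it counts can be listed in nearly linear time, and has a positivity property that handles arbitrary Tucker cores.

### 2.3 Bootstrap Percolation

Completing the fourth corner of a rectangle is the classical rule for rank-one matrices (see Király et al., 2015). Antoniuk et al. (2014) prove the collapse of random triangular groups by identifying two generators whose relations otherwise agree. Our merging process iterates a rule of this kind.

Fuss–Catalan constants give the thresholds of other bootstrap processes (Lubetzky and Peled, 2021; Bartha et al., 2025). From this literature we borrow the strategy of counting witnesses, and the intermediate-size argument of Aizenman and Lebowitz (1988). The diagrams that dominate our count are the melonic graphs of random tensor models, enumerated by Bonzom et al. (2011).

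## 3 Fill-in of Overlapped Regularization

### 3.1 Support of the Iterates

**Definition 1.** For $S\subseteq[n]^M$, let $R(S)$ consist of $S$ and every position that, in some unfolding $i\le D$, is the fourth corner of a rectangle with three corners in $S$. The *closure* of $\Omega$ is $\bar\Omega=\bigcup_tR^t(\Omega)$.

If a proximal step shrinks equal singular values by different amounts, its output depends on the choice of SVD. In that case we use an SVD assembled from the connected blocks of the matrix.

**Proposition 2.** *(a) Every iterate of (2) is supported on $\bar\Omega$.*

*(b) Let $\phi$ be the nuclear norm and all $\lambda_i>0$. If $\mathcal X$ minimizes (1), then so does $P_{\bar\Omega}\mathcal X$, and $\mathcal X$ has at most $n|\bar\Omega|$ nonzero entries.*

### 3.2 Chains and Fans

Regard a position as a hyperedge with one vertex in each mode. The following hypergraphs describe how the closure grows.

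**Definition 3.** For $j\le M$, the *empty $j$-chain* is a single mode-$j$ vertex, which is both its start and its end. For $j>D$ there are no other $j$-chains. For $i\le D$, blocks and chains are defined recursively.

- An *$i$-block* consists of two edges $e,f$ and, for each $j\ne i$, a $j$-chain from $e_j$ to $f_j$. These chains are disjoint. The start $e_i$ and the end $f_i$ are two further vertices.
- A nonempty *$i$-chain* is a sequence of $i$-blocks, with the end of each identified with the start of the next.

A *fan* consists of a base edge $e$ and disjoint $j$-chains starting at $e_j$, one for each $j\le M$. Its *tip* is the tuple of their ends.

The *size* of such a structure is its total number of blocks, nested ones included. A *copy* is a labelling of its vertices by indices, injective within each mode, that sends every edge into $\Omega$.

By induction, a chain of size $k$ has $2k$ edges and $Mk+1$ vertices. A fan of size $k$ has $2k+1$ edges and $M(k+1)$ vertices, so it has about $mc^k$ copies in expectation.

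Let $\chi(z)$ be the generating function of $i$-chains by size, for $i\le D$. Blocks are counted by $z\chi^{D-1}$, so $\chi=1/(1-z\chi^{D-1})$. Equivalently,
$$\chi=1+z\chi^D.$$
This is the Fuss–Catalan series. Its radius of convergence is $c_D$, and $\chi(c_D)=D/(D-1)$. Fans are counted by $\chi^D=\sum_ka_kz^k$, and $a_k\le4c_D^{-k}$.

### 3.3 Main Results

Put $t_n=\lceil2\log_2n\rceil$.

**Theorem 4.** *(a) If $c<c_D$, then $|\bar\Omega|/|\Omega|\to\chi(c)^D<4$ in probability.*

*(b) If $c>c_D$, then whp $\bar\Omega=R^{t_n}(\Omega)$, and this set consists of all positions that agree with some element of $\Omega$ in modes $D+1,\dots,M$. If also $D>M/2$, then whp $\bar\Omega=[n]^M$.*

*Proof sketch (details in Appendices A.3 and A.5).* The tip of a copy of a fan lies in $\bar\Omega$, and fans give about $m\chi(c)^D$ tips. Every other derivation contains coincidences, each of which costs a factor $n^{-1/4+o(1)}$. Above $c_D$, a finite family of blocks already has total weight greater than one. Chains of $O(\log\log n)$ such blocks then connect all indices. ∎

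| $D$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Critical sample size, divided by $n^{M/2}$ | 0.500 | 0.385 | 0.325 | 0.286 |
| Fill-in ratio as $c\uparrow c_D$ | 4 | 3.375 | 3.160 | 3.052 |

The fill-in ratio stays bounded up to the threshold, so the transition is discontinuous. Proposition 2 and Theorem 4(a) immediately give the following.

**Corollary 5.** *Let $c<c_D$. Whp, for all data, losses, penalties, stepsizes and momentum rules, all iterates of (2) vanish outside one set of at most $4|\Omega|$ positions. Every minimizer in Proposition 2(b) has $O(n^{M/2+1})=o(N)$ nonzero entries.*

The constant $c_D$ cannot be increased in the statement about iterates.

**Theorem 6.** *Let $c>c_D$, $D>M/2$ and $1\le\tau\le6/5$. There is an admissible $\kappa$, depending only on $n,M,c$, for which the following holds whp. For every $\mathcal T=u_1\otimes\dots\otimes u_M$ with $u_i\in\{\pm1\}^n$, iteration (2) with data $P_\Omega\mathcal T$, loss $\ell(a,b)=\frac12(a-b)^2$, weights $\lambda_i=\tau/D$ and no momentum satisfies*
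$$\operatorname{sign}(\mathcal X_{t_n})=\mathcal T.$$

Theorem 6 concerns signs only, and the filled values may be very small. The next section estimates values.

## 4 Extension to Noisy Low-Rank Tensors

**Assumption 1.** The tensor $\mathcal T$ is nonzero. Each draw at a position $x$ returns an independent observation in $[-1,1]$ with mean $\mathcal T(x)$. For a fixed $\theta>0$ and all $i\le D$, every nonzero singular value of $\mathcal T_{\langle i\rangle}$ is at least $\theta\sqrt N$.

Let $P_i$ be the projector onto the column space of $\mathcal T_{\langle i\rangle}$, and let $r_i$ be its rank. Since $\|\mathcal T\|_F^2\le N$, we have $\theta\le1$ and $r_i\le\theta^{-2}$. We treat $c$, $\theta$ and the ranks as known. No further incoherence or orthogonality is assumed.

### 4.1 Proposed Algorithm

Suppose $c\theta^4>c_D$, and fix $\epsilon\in(0,1/3)$ with $(1-3\epsilon)^2c\theta^4>c_D$. Assign the draws independently to folds $0,1,2,3$ with probabilities $1-3\epsilon,\epsilon,\epsilon,\epsilon$. Let $\mathcal Y^s$ hold the first observation of fold $s$ at each position, and zero if there is none.

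By Poisson splitting, the four tensors are independent and have independent entries. Write $p_0$ for the inclusion probability of fold 0 and $p_1$ for that of the other folds. Then $\gamma:=p_0^2N\theta^4$ converges to a limit greater than $c_D$.

Given an integer $b$, define finite families as follows.

- $\mathfrak C_0$ consists of the empty chains.
- $\mathfrak B_d$ consists of the blocks whose $M-1$ chains lie in $\mathfrak C_d$.
- $\mathfrak C_{d+1}$ consists of the chains formed from at most $b$ members of $\mathfrak B_d$.

Let $\rho$ be the sum of $\gamma^{\mathrm{size}}$ over the $i$-blocks in $\mathfrak B_b$; it does not depend on $i\le D$. As $b$ grows, $\mathfrak B_b$ exhausts all blocks, and $z\chi(z)^{D-1}$ diverges for $z>c_D$. We may therefore fix $b$ so that $\rho\ge3$ for all large $n$. Put
$$l=\lceil4\log\log n\rceil,\qquad\Lambda=\rho^l\ge\log^4n.$$

**Algorithm 1.** For each $i\le D$, choose another mode $j\le D$ and perform steps 1–4.

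1. List the copies in fold 0 of the $j$-chains formed from exactly $l$ members of $\mathfrak B_b$. Give a copy of size $k$ the weight $\theta^{2k}\prod_e\mathcal Y^0(e)$, where $e$ runs over its edges.
2. If exactly one listed copy runs from $a$ to $a'$, let $Q_{aa'}$ be its weight. Otherwise let $Q_{aa'}=0$.
3. For $z\in[n]^{M-2}$, let $Y^s_z$ be the slice of $\mathcal Y^s$ with rows in mode $i$ and columns in mode $j$. Form
$$G_i=\frac1{p_1^2N}\sum_zY^1_z\,Q\,(Y^2_z)^\top.$$
4. Let $\hat P_i$ project onto the $r_i$ leading left singular vectors of $G_i$.

Return $\hat{\mathcal T}=p_1^{-1}\,\mathcal Y^3\times_1\hat P_1\cdots\times_D\hat P_D$ in factored form. This final projection follows Montanari and Sun (2018).

### 4.2 Statistical Guarantees

**Proposition 7.** *Under Assumption 1 with $c\theta^4>c_D$, there is a deterministic symmetric matrix $S_i\succeq\theta^2\Lambda P_i$, with the same range as $P_i$, such that whp $\|G_i-S_i\|=o(\Lambda)$.*

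*If $\mathcal T\equiv1$ and $\theta=1$, then $S_i=\Lambda P_i$, and whp all row sums of $G_i$ are $(1+o(1))\Lambda$.*

**Theorem 8.** *Under Assumption 1, let $D>M/2$ and $c\theta^4>c_D$. Whp, Algorithm 1 satisfies*
$$\|\hat{\mathcal T}-\mathcal T\|_F=o(\|\mathcal T\|_F).$$
*With step 4 carried out by subspace iteration, the same guarantee holds using $m^{1+o(1)}$ arithmetic operations.*

On sign tensors this condition is directly comparable with that of Stephan and Zhu (2024). Using all modes multiplies their sample size by $\sqrt{c_M}$, which behaves like $(eM)^{-1/2}$ for large $M$. It also gives vanishing error at fixed $c$.

## 5 Conclusion

Overlapped regularization can fill in only the closure of the sample, and this closure jumps at $\sqrt{c_D}\,n^{M/2}$ observations. The diagrams responsible for the jump give a fast estimator below the Kesten–Stigum threshold of a single unfolding.

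The lower bound concerns overlapped methods, not all efficient algorithms. We have not shown that the usual named penalties fill the entire closure, nor that the condition of Theorem 8 is necessary for any class of methods when $\theta<1$. All results are asymptotic, and we report no experiments.

## Appendix A. Proofs

### A.1 Proposition 2

In an unfolding $i\le D$ of $\bar\Omega$, two rows that share a column have the same support. The unfolding is therefore a union of rectangles with disjoint row sets and disjoint column sets. Let $E_\alpha$ and $F_\alpha$ be the coordinate projectors onto these row and column sets.

(a) A matrix supported on these rectangles has an SVD in which each nonzero term is supported on one rectangle. The proximal step changes only the singular values and keeps zero ones at zero. It thus preserves support in $\bar\Omega$. The gradient $\xi$ is supported on $\Omega$, so the claim follows by induction.

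(b) Let $A=\mathcal X_{\langle i\rangle}$ and $F=\sum_\alpha F_\alpha$. With independent random signs $\varepsilon_\alpha$,
$$P_{\bar\Omega}A=\mathbb E\Big(\sum_\alpha\varepsilon_\alpha E_\alpha\Big)AF\Big(\sum_\alpha\varepsilon_\alpha F_\alpha\Big).$$
Hence $\|P_{\bar\Omega}A\|_*\le\|AF\|_*\le\|A\|_*$. The loss is unchanged, so $P_{\bar\Omega}\mathcal X$ is a minimizer and both inequalities are equalities.

The map $B\mapsto\operatorname{tr}\sqrt B$ is strictly increasing on positive semidefinite matrices. Thus $AFA^\top=AA^\top$, which gives $A=AF$. Finally, $F$ retains at most $|\bar\Omega|$ columns. ∎

### A.2 Auxiliary Lemmas

Call two indices of a mode $i\le D$ *$t$-adjacent* if they are equal, or if their rows share a column in the mode-$i$ unfolding of $R^t(\Omega)$. Definition 1 gives two rules.

- **(R1)** If $x\in R^t(\Omega)$, then replacing $x_i$ by a $t$-adjacent index gives an element of $R^{t+1}(\Omega)$.
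- **(R2)** If $a,a'$ are $t$-adjacent and $a',a''$ are $t$-adjacent, then $a,a''$ are $(t+1)$-adjacent.

**Lemma 9.** *The ends of a copy of an $i$-chain of size $k$, with $i\le D$, are $Dk$-adjacent. The tip of a copy of a fan lies in $\bar\Omega$.*

*Proof.* Induct on $k$. In a block of size $k$, the inner chains have size at most $k-1$. Applying (R1) to $e$ once in each of the other $D-1$ regularized modes shows that the ends of the block are $(Dk-1)$-adjacent. A longer chain is a block followed by a chain, and (R2) applies. The claim on fans follows from (R1). ∎

The *terminals* of a nonempty chain are its start and end. The terminals of a fan are the vertices of its tip. In both cases the hypergraph is connected, terminals have degree one, and all other vertices have degree two.

**Lemma 10.** *A copy of a nonempty chain or of a fan, including its recursive structure, is determined by its edge set and its ordered terminals.*

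*Proof.* Inside a block, $e$ and $f$ are joined by $M-1\ge2$ disjoint chains. Hence the nonterminal vertices that separate the start of a chain from its end are exactly the junctions between consecutive blocks. This identifies the blocks. In a block, $e$ and $f$ are the edges at its start and end. Deleting them exposes the inner chains, and we induct.

For a fan, add the tip as an extra edge. The base is joined to it by $M\ge3$ paths with no common vertex. Every other edge is cut off from it by deleting two vertices, namely the ends of the chain containing that edge. This identifies the base, and then the chains. ∎

**Lemma 11.** *Let the inclusion probability be of order $n^{-M/2}$. Consider copies of nonempty chains and of fans, all of size $O(\log\log n)$.*

*(a) The expected number of pairs of copies sharing a vertex is at most $n^{3/2+o(1)}$ for chains and $n^{M-1/2+o(1)}$ for fans.*

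*(b) The expected number of pairs of distinct copies with the same ordered terminals is at most $n^{1/2+o(1)}$ for chains and $n^{(M-1)/2+o(1)}$ for fans.*

*(c) Whp, every vertex is the start or end of at most $n^{o(1)}$ copies of chains.*

*Proof.* For a hypergraph $H$ with $v$ vertices and $w=O(\log\log n)$ edges, put $\delta(H)=2v-Mw$. The expected number of copies of $H$ is at most $n^{\delta(H)/2+o(1)}$. A nonempty chain has $\delta=2$ and a fan has $\delta=M$. There are only $n^{o(1)}$ ways to choose a bounded number of shapes and the pattern in which they overlap.

Add to $H$ a copy that shares a vertex with it. If the copy has no new edge, then $\delta$ is unchanged. Otherwise, suppose it has $w'$ new edges and $v'$ new vertices, of which $u$ are terminals. Every edge at a new vertex is new, and by connectedness some new edge contains an old vertex. Counting incidences gives $Mw'\ge2v'-u+1$. Thus $\delta$ increases by at most $u-1$.

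Part (a) follows from $u\le2$ for chains and $u\le M$ for fans. In (b), the edge sets differ by Lemma 10, so we may order the copies so that the second has a new edge. It then has $u=0$.

For (c), fix $s$. In an $s$-tuple of chains with a common start, each added copy has $u\le1$. The expected number of such tuples is therefore at most $n^{1+o(1)}$. By Markov's inequality, whp no vertex starts more than $n^{2/s}$ copies. Ends are treated in the same way, and $s$ is arbitrary. ∎

### A.3 Theorem 4(a)

**Part 1: lower bound.** Fix $k_0$. The number of copies of fans of size at most $k_0$ has mean $(1+o(1))m\sum_{k\le k_0}a_kc^k$. Its variance is $o(m^2)$ by Lemma 11(a). By Lemma 11(b), whp only $o(m)$ pairs of copies have the same tip. Using Lemma 9 and letting $k_0\to\infty$, we obtain whp
$$|\bar\Omega|\ge(\chi(c)^D-o(1))\,m.$$
Since $|\Omega|/m\to1$ in probability, it remains to prove
$$\mathbb E|\bar\Omega|\le(\chi(c)^D+o(1))\,m.\tag{3}$$

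**Part 2: merging.** Start with the trivial equivalence relation $\sim$ on the indices of each mode. Suppose that $e,f\in\Omega$ and $i\le D$ satisfy $e_i\not\sim f_i$, and $e_j\sim f_j$ for all $j\ne i$. Then merge the classes of $e_i$ and $f_i$, and record the *link* $(e,f;i)$. Repeat, choosing by any fixed rule, until no merge is possible.

Viewed as graph edges $e_if_i$, the links form a forest on the vertices. Viewed as graph edges $ef$, they also form a forest on $\Omega$. Indeed, positions connected by earlier links are already equivalent in every mode.

The set of positions that are coordinatewise equivalent to an element of $\Omega$ is closed under $R$. To see this, suppose it contains $(a,y)$, $(a',y)$ and $(a,y')$ in unfolding $i$. The first two force $a\sim a'$, because no merge remains. Hence it contains $(a',y')$.

It follows that $|\bar\Omega|$ is at most the number of *roots*: pairs $(x,e)$ with $e\in\Omega$ and $x_j\sim e_j$ for all $j$.

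A *demand* is a pair of equivalent vertices together with the forest path between them, which may be empty. A root $(x,e)$ issues the $M$ demands $(e_j,x_j)$. A link $(e,f;i)$ issues the $M-1$ demands $(e_j,f_j)$ with $j\ne i$, and their paths use only earlier links. The *witness* of a root is the smallest set $W$ of links that contains the paths of all demands issued by the root or by members of $W$.

**Part 3: coincidences in a witness.** Let $|W|=k$. Let $H$ be the hypergraph formed by the observed position of the root and the positions of the links in $W$. Say that $H$ has $v$ vertices and $2k+1-r$ distinct edges.

The links of $W$ divide the vertices of $H$ into $v-k$ trees. Each tree contains at least one demand and is the union of the paths of its demands. Counted with multiplicity, there are $M+(M-1)k$ demands. Let $s\ge0$ be the number of demands minus the number of trees. Then
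$$v=M(k+1)-s.\tag{4}$$

Now contract each tree to a vertex. Since the links form a forest on $\Omega$, they divide the edges of $H$ into $k+1-r$ groups. All edges in a group have the same contracted image. The contracted hypergraph is connected, because each link lies on a demand issued by the root or by a later link of $W$.

A connected hypergraph with $w$ edges of cardinality $M$ has at most $(M-1)w+1$ vertices. Hence $v-k\le(M-1)(k+1-r)+1$, which by (4) reads
$$r\le\frac{s}{M-1}.\tag{5}$$

**Part 4: counting witnesses.** Call a tree, and each demand in it, *shared* if the tree contains at least two demands. There are $h\le2s$ shared demands. A tree that is a union of $d$ paths has at most $2d$ leaves, so it splits into at most $2d$ edge-disjoint paths. Split the shared trees in this way into $g\le4s$ nonempty paths, and orient them.

We turn paths into chains recursively. Each link on a path becomes a block. An unshared demand of that link is represented by the chain of its own path, and a shared demand by an empty chain. The recursion terminates because demands use earlier links. Applied to the demands of the root and to the $g$ paths, it produces a fan and $g$ chains.

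Each link of $W$ lies either on exactly one of the $g$ paths or on exactly one unshared demand. By induction from the latest link, it yields exactly one block. The total size is therefore $k$.

For each shared demand, cut the vertex of its empty chain into two vertices, one for each endpoint of the demand. Call the result a *scheme*. It has
$$V=M(k+1)+g+h$$
vertices, and they are labelled surjectively by the vertices of $H$. The labelled scheme determines the root and $H$. By (4), $V-v\le7s$ and $V\le7M(k+1)$.

If $s=0$, the labelled scheme is a copy of a fan. The expected number of these is at most $m\,a_kc^k$.

Let $s\ge1$. The choices are bounded as follows.

- For each $g\le4s$, the fan and the chains can be chosen in at most $D^g[z^k]\chi^{D+g}\le4(2D)^gc_D^{-k}$ ways.
- The cut vertices can be chosen in at most $(1+M(k+1))^{2s}$ ways.
- There are at most $V^{2(V-v)}n^v$ labellings with $v$ distinct labels.

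The total is at most $c_D^{-k}(k+2)^{Cs}n^{M(k+1)-s}$, where $C$ depends only on $M$. By (5), we need count only labelled schemes with at least $2k+1-s/(M-1)$ distinct edges, all of which must lie in $\Omega$. The expected number of roots with parameters $(k,s)$ is therefore at most
$$m\,(c/c_D)^k\Big[(k+2)^C\,n^{-1}p^{-1/(M-1)}\Big]^s.$$
Since $M\ge3$, we have $n^{-1}p^{-1/(M-1)}=O(n^{-1/4})$. Summing over $s$ gives, uniformly for $k=O(\log n)$,
$$\mathbb E\,\#\{\text{roots with }|W|=k\}\le m\,a_kc^k+m\,(c/c_D)^k\,n^{-1/4+o(1)}.\tag{6}$$

**Part 5: excluding large witnesses.** Each nonempty forest path defines a root. Take an observed position $e$ containing its first vertex, and obtain $x$ by replacing that vertex with the last one. Call the size of the resulting witness the *weight* of the path.

Let $L=A\log n$, and suppose that some path has weight greater than $L$. Among such paths, choose one whose latest link is earliest, and then one that is shortest. If it has at least two links, splitting it shows that its weight is at most $2L$. If it has one link, its weight is at most $1+(D-1)L$. Either way, some witness has size in $(L,DL]$.

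By (6), this has probability at most $5m\sum_{k>L}(c/c_D)^k$, which is below $1/N$ for a large constant $A$. Outside this event every path has weight at most $L$, so every witness has size at most $DL$. Summing (6) over $k\le DL$, and using $|\bar\Omega|\le N$ on the exceptional event, proves (3). ∎

### A.4 Proposition 7

Fix the modes $i,j$ of Algorithm 1, and let $T_z$ be the corresponding slices of $\mathcal T$. Define
$$\Phi(A)=N^{-1}\sum_zT_zAT_z^\top.$$
Then $\mathbb E[G_i\mid Q]=\Phi(Q)$. Each entry of $\Phi(A)$ equals $n^{-2}\langle U,A\rangle$ for a fixed matrix $U$ with entries in $[-1,1]$. In particular, $\|\Phi(A)\|_F\le\|A\|_1/n$.

**Part 1: the signal.** To a family of chains of one mode, associate the following $n\times n$ matrix. Its $(a,a')$ entry is the sum of $\theta^{2k}\prod_ep_0\mathcal T(e)$ over all chains in the family, with $k$ the size, and over *all* labellings from $a$ to $a'$, injective or not.

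For $u\le D$, let $C_d^u$ and $B_d^u$ be the matrices of the mode-$u$ members of $\mathfrak C_d$ and $\mathfrak B_d$. For $u>D$, put $C_d^u=I$. The sums factorize:
$$C_0^u=I,\qquad B_d^u=\theta^2p_0^2\,\mathcal T_{\langle u\rangle}\Big(\bigotimes_{u'\ne u}C_d^{u'}\Big)\mathcal T_{\langle u\rangle}^\top,\qquad C_{d+1}^u=\sum_{s=0}^b(B_d^u)^s.$$
The corresponding sums of $\gamma^{\mathrm{size}}$ satisfy
$$\chi_0=1,\qquad\rho_d=\gamma\chi_d^{D-1},\qquad\chi_{d+1}=\sum_{s=0}^b\rho_d^s,\qquad\rho=\rho_b.$$

We claim that $C_d^u\succeq\chi_dP_u$ and $B_d^u\succeq\rho_dP_u$ for all $u\le D$. Assume the first bound at level $d$. Since every $P_{u'}$ fixes $\mathcal T$,
$$B_d^u\succeq\theta^2p_0^2\chi_d^{D-1}\,\mathcal T_{\langle u\rangle}\mathcal T_{\langle u\rangle}^\top\succeq\rho_dP_u.$$
The symmetric matrix $B_d^u$ has the same range as $P_u$, so $(B_d^u)^s\succeq\rho_d^sP_u$ for every $s$. This gives the first bound at level $d+1$ and proves the claim.

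Put $\bar Q=(B_b^j)^l\succeq\Lambda P_j$ and $S_i=\Phi(\bar Q)$. Then $S_i\succeq\theta^2\Lambda P_i$, and $S_i$ has the same range as $P_i$. If $\mathcal T\equiv1$ and $\theta=1$, all these bounds are equalities on the range of the projectors, so $S_i=\Lambda P_i$.

**Part 2: the matrix $Q$.** Let $\tilde Q_{aa'}$ be the total weight of all listed copies from $a$ to $a'$. Every weight lies in $[-1,1]$. There are three errors to bound.

- A chain of size $k$ has at most $(Mk+1)^2n^{Mk}$ noninjective labellings, each contributing at most $p_0^{2k}$. Since $k=O(\log\log n)$, this gives $\|\mathbb E\tilde Q-\bar Q\|_1\le n^{o(1)}$.
- Edge-disjoint labellings contribute independently to $\tilde Q$. For any other pair, the covariance is at most twice the probability that both are present, in absolute value. By Lemma 11(a), $\operatorname{Var}\langle U,\tilde Q\rangle\le n^{3/2+o(1)}$. Hence $\mathbb E\|\Phi(\tilde Q-\mathbb E\tilde Q)\|_F^2\le n^{-1/2+o(1)}$.
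- By Lemma 11(b), $\mathbb E\|Q-\tilde Q\|_1\le n^{1/2+o(1)}$.

Together these show that whp
$$\|\Phi(Q)-S_i\|_F=o(1).\tag{7}$$

Summing over the listed chains gives
$$\mathbb E\|Q\|_F^2\le\sum\theta^{4k}n^{Mk+1}p_0^{2k}=n\Lambda.$$
So whp $\|Q\|_F^2\le n\Lambda\log n$. By Lemma 11(c), whp each row and column of $Q$ has at most $n^{1/4}$ nonzero entries, and hence $\|Q\|\le n^{1/4}$. We now condition on a $Q$ with these properties.

**Part 3: concentration.** The matrices $A_z=Y_z^1Q(Y_z^2)^\top$ are independent. Also $p_1^2N\to\epsilon^2c$ and $np_1=O(n^{-1/2})$.

The number of observations in a row of $Y_z^1$ is binomial with mean $O(n^{-1/2})$. For a given $a$, the number of observations of $Y_z^2$ in the columns $a'$ with $Q_{aa'}\ne0$ is binomial with mean $O(n^{-1/4})$. Each count exceeds $K=4M+12$ with probability $O(n^{-K/4})$. The same holds with the two folds exchanged and $Q$ transposed.

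Thus all absolute row and column sums of $A_z$ are at most $K^2$, except with probability $O(n^{1-K/4})$. Replace $A_z$ by zero on this exceptional event. Whp no matrix is replaced. The absolute row and column sums never exceed $n^3$, so the replacement changes $\sum_z\mathbb EA_z$ by $O(1/n)$, both in norm and in each row sum. The truncated matrices have norm at most $K^2$.

Let $Y$ be $Y_z^1$, $Y_z^2$ or one of their transposes. For a fixed $B\succeq0$, independence of the entries gives
$$\mathbb E\,YBY^\top\preceq\big(p_1^2n^2\|B\|+p_1\operatorname{tr}B\big)I.$$
Apply this first with $B=I$ and then with $B=QQ^\top$. For large $n$,
$$\Big\|\sum_z\mathbb EA_zA_z^\top\Big\|\le2p_1^2N\Big(np_1\|Q\|^2+\frac{\|Q\|_F^2}{n}\Big)=O(\Lambda\log n).$$
The same bound holds for $A_z^\top A_z$. Truncation and centering only decrease these second moments.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). If independent centered $n\times n$ matrices $\Xi_z$ have norm at most $\beta$, and both $\|\sum\mathbb E\Xi_z\Xi_z^\top\|$ and $\|\sum\mathbb E\Xi_z^\top\Xi_z\|$ are at most $\sigma^2$, then
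$$\Pr\Big(\Big\|\sum_z\Xi_z\Big\|\ge y\Big)\le2n\exp\Big(-\frac{y^2}{2\sigma^2+2\beta y/3}\Big).$$
Take $y=\Lambda/\sqrt{\log n}$. Since $\Lambda\ge\log^4n$, whp $\|G_i-\Phi(Q)\|=o(\Lambda)$. With (7), this proves the first assertion.

If $\mathcal T\equiv1$ and $\theta=1$, then $\Phi(Q)$ is a constant matrix, and by (7) its row sums are $\Lambda+o(1)$. After truncation, each row sum of $G_i$ is a sum of independent, nonnegative, uniformly bounded variables. Chernoff's inequality and a union bound over the rows finish the proof. ∎

### A.5 Theorem 4(b)

Apply Proposition 7 with $\mathcal T\equiv1$ and $\theta=1$. Then $G_i$ is entrywise nonnegative. Join $a$ and $a'$ whenever $(G_i)_{aa'}>0$. For any component $A$ of this graph,
$$(1-o(1))\Lambda|A|\le\mathbf 1_A^\top G_i\mathbf 1_A\le\Lambda|A|^2/n+o(\Lambda)|A|.$$
Every component thus has more than $n/2$ vertices, so the graph is connected.

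If $(G_i)_{aa'}>0$, there are observed positions $(a,y,z)$ and $(a',y',z)$ such that $y,y'$ are the ends of a listed copy. By Lemma 9 and (R1), $a$ and $a'$ are $O(\log\log n)$-adjacent. Repeated use of (R2) makes all pairs of mode-$i$ indices $(\log_2n+O(\log\log n))$-adjacent.

This holds for every $i\le D$. After $D$ uses of (R1), $R^{t_n}(\Omega)$ contains every position described in the theorem. No other position is ever added, since $R$ creates no new tuple of the last $M-D$ coordinates.

Finally, some tuple of the last $M-D$ coordinates is unobserved with probability at most $n^{M-D}\exp(-\sqrt c\,n^{D-M/2})$. This tends to zero if $D>M/2$. ∎

### A.6 Theorem 6

**Part 1: the penalty.** Put $\mu=pn^{M-1}$, $\omega=1.2\sqrt\mu$ and $\eta=1/(20t_n)$. On the interval $J=[\omega/\sqrt3,\omega]$, define
$$s(\sigma)=\eta(\sigma-\sigma^3/\omega^2),\qquad\psi(\sigma)=\sigma-s(\sigma).$$
On $J$, the function $s$ decreases to zero and $\psi$ increases. Define $\kappa$ by $\kappa(0)=0$ and $\kappa'(\psi(\sigma))=s(\sigma)$ for $\sigma\in J$. Extend $\kappa'$ continuously by constants on both sides of $\psi(J)$. Then $\kappa$ is admissible.

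The function $y+\kappa'(y)$ is strictly increasing, so the scalar proximal map is single-valued and equals $\psi$ on $J$. Hence, if all $n$ singular values of an unfolding $Z$ lie in $J$,
$$\operatorname{prox}_\phi(Z)=(1-\eta)Z+\eta\,\omega^{-2}ZZ^\top Z.\tag{8}$$

**Part 2: the initial spectrum.** The iteration commutes with changes of sign along each mode. We may therefore assume that $\mathcal T\equiv1$, so that $\mathcal O$ is the indicator of $\Omega$.

By Chernoff's inequality, whp all diagonal entries of $\mathcal O_{\langle i\rangle}\mathcal O_{\langle i\rangle}^\top$ are $(1+o(1))\mu$. Given a row with at most $2\mu$ observations, the corresponding off-diagonal row sum is binomial with mean at most $2\mu np\le2c$. Whp all these sums are $O(\log n)=o(\mu)$. By Gershgorin's theorem, all singular values of $\mathcal O_{\langle i\rangle}$ are $(1+o(1))\sqrt\mu$.

**Part 3: the iterates.** Let $\|\mathcal E\|_\circ=\max_{i\le D}\|\mathcal E_{\langle i\rangle}\|$. This norm is monotone on entrywise nonnegative tensors. It does not increase when one mode is multiplied by a contraction. We show by induction that, for $t\le t_n$,
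$$\mathcal Z_t=\alpha_t\mathcal O+\mathcal E_t,\qquad\tfrac56\le\alpha_t\le1,\qquad\mathcal E_t\ge0,\qquad\|\mathcal E_t\|_\circ\le t\eta\omega.$$
This holds for $\mathcal Z_0=\mathcal O/\tau$.

Assume it at time $t$. Since $t\eta\omega\le0.06\sqrt\mu$, all singular values of the first $D$ unfoldings of $\mathcal Z_t$ lie in $[0.75\sqrt\mu,1.1\sqrt\mu]\subset J$. By (8),
$$\mathcal X_{t+1}=(1-\eta)\mathcal Z_t+\eta\mathcal W_t,$$
where $\mathcal W_t$ is the average of the folded matrices $\omega^{-2}ZZ^\top Z$. Each $\omega^{-2}ZZ^\top$ is an entrywise nonnegative contraction, so $\mathcal W_t\ge0$ and $\|\mathcal W_t\|_\circ\le\omega$. The induction closes with
$$\alpha_{t+1}=(1-\tau^{-1})(1-\eta)\alpha_t+\tau^{-1},\qquad\mathcal E_{t+1}=(I-\tau^{-1}P_\Omega)\big((1-\eta)\mathcal E_t+\eta\mathcal W_t\big).$$

All terms are nonnegative, so nothing cancels. Both $\mathcal X_{t+1}$ and $\mathcal Z_{t+1}$ therefore have support $R(\operatorname{supp}\mathcal Z_t)$. Hence $\mathcal X_{t_n}$ is positive on $R^{t_n}(\Omega)$, which whp equals $[n]^M$ by Theorem 4(b). ∎

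### A.7 Theorem 8

**Part 1: error.** Since $S_i$ has rank $r_i$,
$$\|(I-\hat P_i)G_i\|=\sigma_{r_i+1}(G_i)\le\|G_i-S_i\|.$$
Proposition 7 then gives, whp,
$$\|(I-\hat P_i)P_i\|\le\frac{2\|G_i-S_i\|}{\theta^2\Lambda}=o(1).\tag{9}$$
Let $\hat\Pi$ apply $\hat P_i$ in each mode $i\le D$. By (9), $\|\hat\Pi\mathcal T-\mathcal T\|_F=o(\|\mathcal T\|_F)$.

The entries of $\mathcal Y^3/p_1-\mathcal T$ are independent of one another and of $\hat\Pi$. They are centered and have variance at most $1/p_1$. Hence
$$\mathbb E\|\hat{\mathcal T}-\hat\Pi\mathcal T\|_F^2\le\frac{\operatorname{tr}\hat\Pi}{p_1}=O(n^{M-D+M/2})=o(N),$$
because $D>M/2$. The error bound follows from Markov's inequality and $\|\mathcal T\|_F^2\ge\theta^2N$.

**Part 2: time.** Whp every fiber contains $O(1)$ observed positions. Store each fold in sorted tables indexed by fibers. Only $n^{o(1)}$ shapes are needed, and by Lemma 11(c) they have $n^{o(1)}$ copies at each start vertex. We list these copies recursively.

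For a block, run over the observed positions $e$ and over the listed chains starting at the coordinates of $e$. Their ends specify the fiber in which $f$ must lie. Look up that fiber and check injectivity. This costs $m\,n^{o(1)}$ operations. Chains are built by appending one block at a time, at total cost $n^{1+o(1)}$.

The matrix $G_i$ is computed by the same lookups, so it has at most $m\,n^{o(1)}$ nonzero entries. Since $\sigma_{r_i+1}(G_i)/\sigma_{r_i}(G_i)\to0$, whp $O(\log n)$ subspace iterations from a Gaussian start approximate $\hat P_i$ to within $o(1)$. This preserves (9). Finally, the core of $\hat{\mathcal T}$ has $O(n^{M-D})=O(m)$ entries and is accumulated in $O(m)$ operations. ∎

## References

- M. Aizenman and J. Lebowitz (1988). Metastability effects in bootstrap percolation. *J. Phys. A* 21.
- S. Antoniuk, T. Łuczak and J. Świątkowski (2014). Collapse of random triangular groups: a closer look. arXiv:1304.3583.
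- A. Babakhani, E. Fontana, J. L. Kim, S. Chakrabarti and R. Shaydulin (2026). Hypergraph cycle enumeration for efficient inference of planted k-XOR with smooth trade-off. arXiv:2610.40941.
- Z. Bartha, B. Kolesnik, G. Kronenberg and Y. Peled (2025). Sharp Fuss–Catalan thresholds in graph bootstrap percolation. arXiv:2510.26724.
- V. Bonzom, R. Gurau, A. Riello and V. Rivasseau (2011). Critical behavior of colored tensor models in the large N limit. *Nucl. Phys. B* 853.
- F. Király, L. Theran and R. Tomioka (2015). The algebraic combinatorial approach for low-rank matrix completion. *JMLR* 16.
- E. Lubetzky and Y. Peled (2021). The threshold for stacked triangulations. arXiv:2112.12780.
- S. Mao (2026). Near optimal algorithms for noisy k-XOR under low-degree heuristic. arXiv:2604.10457.
- A. Montanari and N. Sun (2018). Spectral algorithms for tensor completion. arXiv:1612.07866.
- C. Mu, B. Huang, J. Wright and D. Goldfarb (2014). Square deal: lower bounds and improved relaxations for tensor recovery. arXiv:1307.5870.
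- A. Schmidhuber and M. B. Hastings (2026). The Kikuchi hierarchy is sharp for kXOR. arXiv:2607.29672.
- L. Stephan and Y. Zhu (2024). A non-backtracking method for long matrix and tensor completion. arXiv:2304.02077.
- R. Tomioka, K. Hayashi and H. Kashima (2010). Estimation of low-rank tensors via convex optimization. arXiv:1010.0789.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- A. Wein, A. El Alaoui and C. Moore (2019). The Kikuchi hierarchy and tensor PCA. arXiv:1904.03858.
- D. Xia and M. Yuan (2019). On polynomial time methods for exact low rank tensor completion. arXiv:1702.06980.
- Q. Yao, Y. Wang, B. Han and J. T. Kwok (2022). Low-rank tensor learning with nonconvex overlapped nuclear norm regularization. *JMLR* 23.
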